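# The Median Probability Model of the Group LASSO Projection-posterior: A Sharp Threshold for Tuning-free Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The group LASSO projection-posterior is known to select the true groups when its tuning parameter is large enough. In practice the parameter is cross-validated and the median probability model is reported. We ask whether that model needs any lower bound on the tuning parameter. For $n$ observations and $K$ groups of $d$ independent Gaussian predictors, we prove a zero–one law for the posterior inclusion probabilities along the penalty path, down to interpolation. It yields a sharp threshold $K_c$, equal to $n^{2+o(1)}$ if $d\ll\log n$, to $(n/\sqrt d)^{4/3+o(1)}$ if $d\gg\log n$, and explicit in between. Above the threshold, the median probability model recovers the true groups simultaneously for all small tuning parameters, although the posterior mass of the true model vanishes. Squared group norms of order $(\sqrt{d\log n}+\log n)/n$ suffice. Below the threshold, the same tuning parameters give polynomially many false groups. Adding irrelevant predictors can therefore make the procedure consistent.

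## 1. Introduction

When predictors come in blocks, a basic task is to decide which blocks affect the response. The group LASSO (Yuan and Lin, 2006) does this by penalizing the Euclidean norm of each block. Its selection properties were studied by Wei and Huang (2010) and Lounici et al. (2011), and Wainwright (2009) found sharp thresholds for the ungrouped case. These guarantees need a penalty large enough to dominate the noise. Penalties chosen for prediction are generally too small (Leng, Lin and Wahba, 2006).

On the Bayesian side, Xu and Ghosh (2015) selected groups with spike-and-slab priors, while Nott and Leng (2009) applied LASSO-type projections to posterior draws. Pal and Ghosal (2024) developed the projection approach for high-dimensional grouped regression. Their selection theorem for the group LASSO map assumes that $n\lambda^2$ dominates the logarithm of the number of inactive predictors, where $\lambda$ is the tuning parameter. Their computations instead use one cross-validated $\lambda$ for all draws. They report the median probability model (MPM) of Barbieri and Berger (2004), which keeps the groups with inclusion probability at least $1/2$.

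This paper asks what happens to the MPM when $\lambda$ is too small for the posterior to be consistent. Two effects decide the answer.

- As $\lambda$ decreases, the draws saturate at about $n/\sqrt d$ groups. This puts a floor under the effective selection threshold.
- Half of the noise variance in a draw comes from the posterior and half from the data. To enter most draws, a group must clear that floor twice over on the strength of the data alone.

If $K$ is large enough, no inactive group can do so.

The closest earlier work concerns aggregation over resamples (Bach, 2008; Meinshausen and Bühlmann, 2010; Shah and Samworth, 2013). Suppose fits on half-samples select $q$ of $K$ variables on average. Under exchangeability, Meinshausen and Bühlmann bound the expected number of false selections at a voting level $\pi>1/2$ by $q^2/\{(2\pi-1)K\}$. This suggests the condition $K\gg n^2$, but it is an upper bound for a different randomization. We show that for the projection-posterior the order $q^2/K$ is exact for small groups, and that it improves to $q^4/K^3$ for large groups. We also identify which active groups are found. Lasso-Zero (Descloux and Sardy, 2021) likewise takes medians of randomized interpolants, but then applies a tuned threshold.

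Our tools are Gordon's (1988) inequality, dual certificates as in Wainwright (2009), and a leave-one-out argument as in Javanmard and Montanari (2018). Gordon's inequality was used for control uniform in $\lambda$ by Miolane and Montanari (2021), and for minimum $\ell_1$-norm interpolation by Wang, Donhauser and Yang (2022). Lemma 3 below is a localized group version of the quotient property in Wojtaszczyk (2010).

Section 2 describes the procedure and Section 3 states the results. Section 4 evaluates the threshold, and Section 5 discusses limitations. Proofs are in the supplement.

## 2. Methodology

### 2.1 Model and Notation

Let $Y=X\beta^0+\varepsilon$ with $\varepsilon\sim N(0,\sigma^2I_n)$. The design $X=[X_1,\dots,X_K]$ has $K$ blocks of $d$ columns, and $p=Kd$. The active set is $S_0=\{k:\beta_k^0\ne0\}$, of size $s_0$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $L=\log n$. The chi-square rate function is
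$$I(x)=\tfrac12\{x-d\log(1+x/d)\},\qquad x\ge0 .$$

### 2.2 The Unrestricted Posterior

Following Pal and Ghosal (2024), take the prior $\beta\mid\sigma\sim N(0,\sigma^2a_n^{-1}I_p)$ and draw the variance as $\sigma^{*2}=n\tilde\sigma^2/\chi_n^2$, where $\tilde\sigma$ is a preliminary estimator. Given $\sigma^*$, the posterior of $X\beta$ is $N(HY,\sigma^{*2}H)$ with $H=X(X^\top X+a_nI_p)^{-1}X^\top$. Our designs have rank $n$, and we use the limit $a_n\downarrow0$:
$$X\beta=Y+\sigma^*Z,\qquad Z\sim N(0,I_n).\tag{2.1}$$

Little is lost by taking this limit. Under the assumptions below, $\|I_n-H\|=O_P(a_n/p)$. By Pinsker's inequality, the two posteriors merge in total variation when $a_n\sqrt n(1+\|\beta^0\|/\sigma)=o(p)$. The conclusions about the MPM therefore also hold for such $a_n$.

### 2.3 The Projection Map and the Median Probability Model

For $y\in\mathbb R^n$ and $\lambda>0$, let $b(y,\lambda)$ be any measurably chosen minimizer of
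$$n^{-1}\|y-Xb\|^2+\lambda\sqrt d\sum_{k=1}^K\|b_k\| .\tag{2.2}$$
The projection-posterior is the law of $\beta^*=b(X\beta,\lambda)$ given the data. Let $S^*_\lambda$ be the set of nonzero groups of $\beta^*$. The inclusion probabilities and the MPM are
$$\pi_k(\lambda)=\Pi(k\in S_\lambda^*\mid X,Y),\qquad \hat S_\lambda=\{k:\pi_k(\lambda)\ge1/2\}.$$
We consider all $\lambda\in(0,\bar\lambda]$, where $\bar\lambda=\sigma L/\sqrt n$. This range extends beyond the usual order $\sigma\sqrt{(\log p)/n}$. Our statements are simultaneous in $\lambda$, so they cover every data-dependent choice in the range.

## 3. Main Results

### 3.1 Main Assumptions

Fix $\epsilon\in(0,1)$. The quantities $K$, $d$ and $\beta^0$ may depend on $n$.

**Assumption 3.1 (Gaussian design).** The entries of $X$ are independent $N(0,1)$ variables, independent of $\varepsilon$.

**Assumption 3.2 (Dimension and sparsity).** $n^{1+\epsilon}/\sqrt d\le K\le n^{1/\epsilon}$ and $(s_0+1)d^2\le n^{1-\epsilon}$.

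This allows nearly linear sparsity for small groups, as well as polynomially growing groups. The size of $\beta^0$ is unrestricted.

**Assumption 3.3 (Variance estimate).** The ratio $\rho=\tilde\sigma^2/\sigma^2$ lies in $[\epsilon,1/\epsilon]$ with probability tending to one.

The estimator may use the same data. The original procedure has $\rho\to1$, which the scaled group LASSO provides (Mitra and Zhang, 2016).

### 3.2 Supports and Inclusion Probabilities

For a standardized penalty $\ell>0$, define
$$q_\ell=\frac nd\max\{1,\sqrt d-\ell\},\qquad T(\ell)=\max\Big\{\ell^2-d,\ I^{-1}\Big(\log\frac K{q_\ell}\Big)\Big\},\qquad t(\ell)=\sqrt{d+T(\ell)} .$$
The first entry of $T(\ell)$ is the threshold in an orthogonal design. The second is the floor caused by saturation at $q_\ell$ groups. Our first result describes the map (2.2) itself.

**Theorem 1 (Support along the path).** Let Assumptions 3.1 and 3.2 hold. Let $y=X\beta^0+\eta$, where $\eta\sim N(0,\nu^2I_n)$ is independent of $X$, and put
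$$W_k=\frac{\|X_k^\top(X_k\beta_k^0+\eta)\|}{\nu\sqrt n},\qquad \ell=\frac{\lambda\sqrt{nd}}{2\nu}.$$
There is $C=C(\epsilon)$ such that, for $n\ge n_0(\epsilon)$, the following hold with probability at least $1-1/n$ for all $k$ and all $0<\lambda\le\nu L/\sqrt n$:

1. If $W_k\ge t(\ell)+CL^{1/4}$, then $b_k(y,\lambda)\ne0$.
2. If $W_k\le t(\ell)-CL^{1/4}$, then $b_k(y,\lambda)=0$.

The margin is small compared with $t(\ell)-\sqrt d$, which is at least of order $\sqrt L$. To pass to the posterior, define
$$U_k=\frac{\|X_k^\top(X_k\beta_k^0+\varepsilon)\|^2}{n\sigma^2}-d,\qquad \ell_\lambda=\frac{\lambda\sqrt{nd}}{2\sigma\sqrt{1+\rho}},\qquad T_\lambda=T(\ell_\lambda).$$
Thus $U_k$ is the centered score statistic for group $k$ available to an oracle who knows all other coefficients.

**Theorem 2 (Zero–one law).** Let Assumptions 3.1–3.3 hold, and let $\delta_n=L^{-1/8}$. With probability tending to one, for all $k$ and all $\lambda\in(0,\bar\lambda]$:

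1. If $U_k\ge(1+\delta_n)(1+\rho)T_\lambda$, then $\pi_k(\lambda)\ge1-\delta_n$.
2. If $U_k\le(1-\delta_n)(1+\rho)T_\lambda$, then $\pi_k(\lambda)\le\delta_n$.

In particular, the level $1/2$ in the MPM can be replaced by any fixed level in $(0,1)$.

**Corollary 1 (Number of false groups).** Under Assumptions 3.1–3.3, uniformly in $\lambda\in(0,\bar\lambda]$,
$$1+|S_\lambda^*\setminus S_0|=n^{o(1)}\max\{1,Ke^{-I(T_\lambda)}\},$$
$$1+|\hat S_\lambda\setminus S_0|=n^{o(1)}\max\{1,Ke^{-I((1+\rho)T_\lambda)}\}.$$
The first relation has posterior probability $1-o_P(1)$, and the second has probability tending to one.

Suppose $\rho\to1$ and a typical draw has a polynomially large number $q$ of false groups. The ratio $I(2T_\lambda)/I(T_\lambda)$ tends to $2$ if $d\ll L$, and to $4$ if $d\gg L$. This gives the orders $q^2/K$ and $q^4/K^3$ mentioned in Section 1.

### 3.3 Model Selection Consistency

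Let $x_c$ be the unique solution of $I(2x)-I(x)=\log(n/\sqrt d)$, and define
$$K_c=e^{I(2x_c)},\qquad T_0=I^{-1}\Big(\log\frac{K\sqrt d}{n}\Big),\qquad \lambda_{\rm sat}=\sigma\sqrt{\frac{8(1+T_0/d)}{n}} .$$
The threshold $K_c$ depends only on $n$ and $d$, and $T_0\asymp\sqrt{dL}+L$.

**Theorem 3 (Sharp threshold).** Let Assumptions 3.1 and 3.2 hold, let $\tilde\sigma/\sigma\to1$ in probability, and fix $\delta\in(0,1)$. Call $\lambda$ *small* if $0<\lambda\le(1-\delta)\lambda_{\rm sat}$. Assertions 1–4 hold with probability tending to one, simultaneously in $\lambda\in(0,\bar\lambda]$.

1. (Above the threshold) If $K\ge K_c^{1+\delta}$, then $\hat S_\lambda\subseteq S_0$ for every $\lambda$.
2. (Below the threshold) If $K\le K_c^{1-\delta}$, then $|\hat S_\lambda\setminus S_0|\ge n^{\delta/2}$ for every small $\lambda$.
3. (Active groups) For a constant $C=C(\epsilon)$, the MPM contains every group with $n\|\beta_k^0\|^2\ge C\sigma^2T_\lambda$. If $s_0\le n^{o(1)}$, one can take $C=2+\delta$, and active groups with $n\|\beta^0_k\|^2\le(2-\delta)\sigma^2T_\lambda$ are missed.
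4. (Saturation) For small $\lambda$, we have $T_\lambda=(1+o(1))T_0$. With posterior probability $1-o(1)$, a draw then has $n^{1+o(1)}/\sqrt d$ false groups.

The threshold satisfies
$$K_c=\begin{cases}n^{2+o(1)},& d/L\to0,\\ n^{a(\kappa)+o(1)},& d/L\to\kappa\in(0,\infty),\\ (n/\sqrt d)^{4/3+o(1)},& d/L\to\infty,\end{cases}\tag{3.1}$$
where $a(\kappa)=1+\frac\kappa2\{z-\log(1+z)\}$ and $z>0$ solves $z-\log\frac{1+2z}{1+z}=\frac2\kappa$.

Above the threshold, the MPM therefore equals $S_0$ for all small $\lambda$ once
$$\min_{k\in S_0}\|\beta_k^0\|^2\ge C\sigma^2\,\frac{\sqrt{d\log n}+\log n}{n}.$$
This is the order needed for exact group recovery in the Gaussian sequence model (Butucea et al., 2023).

Small values of $\lambda$ include natural frequentist choices. Put $x_K=I^{-1}(\log K)$. By Theorem 1 with $\nu=\sigma$, the group LASSO estimator stops selecting false groups, to first order, at
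$$\lambda_{\rm GL}=2\sigma\sqrt{(1+x_K/d)/n}.$$
For $d\gg L$ this is asymptotic to $\lambda_{\rm sat}/\sqrt2$. Below the threshold, a penalty that is right for the estimator can thus fail for the MPM. Above it, the MPM succeeds at penalties where both the estimator and the posterior fail.

The failure below the threshold can be repaired by rescaling the posterior variance.

**Corollary 2 (Variance rescaling).** Let Assumptions 3.1 and 3.2 hold, let $\hat\sigma/\sigma\to1$ in probability, and fix $\delta>0$. Take $\tilde\sigma^2=\{(1+\delta)x_K/T_0-1\}\hat\sigma^2$. Then, with probability tending to one, $\hat S_\lambda\subseteq S_0$ for all $\lambda\in(0,\bar\lambda]$.

The factor in braces is bounded. For fixed $d$ and $K=n^a$, its limit approaches $1/(a-1)$ as $\delta\downarrow0$.

## 4. Numerical Values of the Threshold

Solving the scalar equation in Theorem 3 gives the following exponents.

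| $\kappa=\lim d/\log n$ | $\to0$ | 0.1 | 1 | 2 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $a(\kappa)$ | 2 | 1.88 | 1.64 | 1.56 | 1.44 | 1.37 | 4/3 |

For example, with $K=n^{1.7}$ the MPM fails for small $\lambda$ when $d=1$, but has no false groups when $d\sim\log n$. These values come from the limit formula. We have not run simulations.

## 5. Discussion

A projection-posterior can give almost no mass to the true model while its marginal inclusion probabilities identify that model exactly. For Gaussian designs and small penalties, whether this happens is decided by comparing $K$ with $K_c$, and larger groups lower the threshold.

The results have three main limitations. First, the proofs use independent Gaussian groups of equal size, and we expect correlated designs to require an irrepresentability condition. Second, the window $K=K_c^{1+o(1)}$ and the range $K\le n^{1+o(1)}/\sqrt d$ are not covered. Third, the error terms decay only as powers of $\log n$, so the theorems do not describe problems as small as those simulated by Pal and Ghosal (2024). The corresponding thresholds for the group SCAD and adaptive maps remain open.

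# Supplementary Materials

## Supplement A: Proofs of the Theorems

Throughout, $n$ is large and $\sigma=1$ by scaling. A statement holds *with high probability* (w.h.p.) if, for any prescribed $A$, its constants can be chosen in terms of $A$ and $\epsilon$ so that it fails with probability at most $n^{-A}$. Polynomially many such statements therefore hold together.

We freely use Chernoff's bounds and Gaussian concentration. In particular, the singular values of an $n\times m$ standard Gaussian matrix with $m\le n$ are w.h.p. within $\sqrt m+C\sqrt L$ of $\sqrt n$.

Write $\tau(q)=\{d+I^{-1}(\log(K/q))\}^{1/2}$, so that $t(\ell)=\max\{\ell,\tau(q_\ell)\}$. Note that $\sqrt n\le q_\ell\le n/\sqrt d$. The next two lemmas are proved in Supplement B.

**Lemma 1 (Chi tails).**

1. $P(\chi_d^2>d+x)\le e^{-I(x)}$ and $I^{-1}(z)\asymp\sqrt{dz}+z$. For $a\ge1$, $aI(x)\le I(ax)\le a^2I(x)$.
2. For $q,q'\in[L^3,n^{1+\epsilon/2}/\sqrt d]$,
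$$\tau(q)-\sqrt d\asymp\sqrt L,\qquad|\tau(q)-\tau(q')|\le CL^{-1/2}|\log(q/q')| .$$
In particular, $t(\cdot)$ is 1-Lipschitz.
3. For such $q$ and $K/2\le K'\le K$, the number of $K'$ independent $\chi_d$ variables exceeding $\tau(q)$ lies in $[cq/L,2q]$ w.h.p.

By part 2, multiplying $q$ by a fixed power of $L$ changes $\tau(q)$ by $o(1)$.

**Lemma 2 (Residual path).** Let $X'$ consist of $K-1$ standard Gaussian blocks. Fix $\beta$ with at most $s_0$ nonzero groups, fix $\eta\neq0$, and put $e=\eta/\|\eta\|$. Let $u_\ell$ be the residual of
$$\min_b\ \tfrac12\|X'\beta+\eta-X'b\|^2+\ell\|\eta\|\sum_k\|b_k\|,$$
divided by $\ell\|\eta\|$. Then w.h.p., for all $0<\ell\le L\sqrt d$, the direction $v_\ell=u_\ell/\|u_\ell\|$ is defined and
$$\big|\|u_\ell\|^{-1}-t(\ell)\big|\le C,\qquad\|v_\ell-e\|^2\le C/t(\ell).$$
On the same event, these directions have a $2n^{-2}$-net consisting of at most $n^6$ unit vectors.

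### Proof of Theorem 1

It suffices to treat a fixed $k$ w.h.p. Put
$$\eta_k=X_k\beta_k^0+\eta,\qquad e=\frac{\eta_k}{\|\eta_k\|},\qquad\nu_k^2=\nu^2+\|\beta_k^0\|^2,\qquad\theta=\frac{\|\eta_k\|}{\nu\sqrt n}.$$
Then $\theta=(\nu_k/\nu)\{1+O(\sqrt{L/n})\}$ w.h.p. Multiplying (2.2) by $n/2$ gives the penalty level $\Lambda=n\lambda\sqrt d/2$. Thus $\Lambda=\ell'\|\eta_k\|$ with $\ell'=\ell/\theta\le L\sqrt d$.

*Step 1: leaving out the group.* Let $\Lambda u$ be the residual of the problem with $b_k$ fixed at zero. The residual of a group LASSO problem is unique. A vector $b$ is optimal exactly when $X_j^\top(y-Xb)/\Lambda$ is a subgradient of the norm at $b_j$ for each $j$. Hence every minimizer of the full problem has $b_k=0$ if $\|X_k^\top u\|<1$, and $b_k\ne0$ if $\|X_k^\top u\|>1$.

The remaining blocks $X_{-k}$ are independent of $\eta_k$. Apply Lemma 2 conditionally on $\eta_k$, and write $v=u/\|u\|$ and $t'=t(\ell')$. We must compare $\|X_k^\top v\|$ with $\|u\|^{-1}=t'+O(1)$.

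*Step 2: replacing $v$ by $e$.* Gaussian conditioning gives
$$X_k=\nu_k^{-2}\eta_k(\beta_k^0)^\top+GR,\qquad R=\{I_d-\nu_k^{-2}\beta_k^0(\beta_k^0)^\top\}^{1/2},$$
where $G$ is standard Gaussian and independent of $(\eta_k,X_{-k})$. Let $m=\|\eta_k\|\beta_k^0/\nu_k^2$ and $M(v)=\|m+RG^\top v\|$. Since $X_k^\top v=\langle e,v\rangle m+RG^\top v$,
$$\big|\|X_k^\top v\|-M(v)\big|\le\tfrac12\|m\|\|v-e\|^2,\qquad M(e)=W_k/\theta=:W'.$$

For a fixed unit vector $v$, put $\xi=2m+RG^\top(v+e)$. Then
$$M(v)^2-M(e)^2=\langle RG^\top(v-e),\xi\rangle,\qquad\|\xi\|\le M(v)+M(e).$$
Because $v-e$ is orthogonal to $v+e$, the vector $G^\top(v-e)$ is independent of $\xi$ given $\eta_k$. Since $\|R\|\le1$, it follows that $|M(v)-M(e)|\le C\sqrt L\|v-e\|$ w.h.p.

Apply this to the net of Lemma 2, which is independent of $G$. As $M$ is $2\sqrt n$-Lipschitz w.h.p., the bound extends to the whole path with an additional $o(1)$.

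Now $\|v-e\|^2\le C/t'$ and $t'\ge\sqrt d+c\sqrt L$. Also $\|m\|\le W'+\|G^\top e\|\le W'+Ct'$. Therefore, for all $\lambda$,
$$\big|\|X_k^\top v\|-W'\big|\le CL^{1/4}+CW'/t' .$$
After enlarging $C$, Step 1 yields
$$W'\ge t'+CL^{1/4}\ \Rightarrow\ b_k\ne0,\qquad W'\le t'-CL^{1/4}\ \Rightarrow\ b_k=0.\tag{A.1}$$

*Step 3: removing $\theta$.* Both $t'$ and $t(\ell)$ are at most $L\sqrt d$. If $n\|\beta_k^0\|^2\le\nu^2L^3d$, then $\theta=1+O(L^3/\sqrt n)$, because $d\le\sqrt n$. Hence $|\theta-1|L\sqrt d\to0$. Since $t(\cdot)$ is 1-Lipschitz, (A.1) gives both assertions.

Otherwise $\|m\|\ge L^{3/2}\sqrt d/3$, so $W'$ and $W_k$ are both at least $cL^{3/2}\sqrt d$. Then $b_k\ne0$ by (A.1), and the hypothesis of the second assertion cannot occur. ∎

### Proof of Theorem 2

We work on the event $\rho\in[\epsilon,1/\epsilon]$.

*Step 1: transfer to the posterior.* For a fixed precision $\upsilon$, the vector $\eta=\varepsilon+\upsilon^{-1/2}Z$ is $N(0,(1+1/\upsilon)I_n)$ and independent of $X$. Let $B_\upsilon$ be the event that the conclusion of Theorem 1 fails for this $\eta$. Its probability over $(X,\varepsilon,Z)$ is at most $1/n$.

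The posterior density of $\upsilon^*=\sigma^{*-2}=\chi_n^2/(n\rho)$ is at most $C\sqrt n$. With $\mathcal J=[\epsilon/2,2/\epsilon]$, we thus have
$$\Pi(B_{\upsilon^*},\,\upsilon^*\in\mathcal J\mid X,Y)\le C\sqrt n\int_{\mathcal J}P_Z(B_\upsilon)\,d\upsilon.$$
The right side has expectation $O(n^{-1/2})$. Moreover, $|\rho\upsilon^*-1|\le L/\sqrt n$ with posterior probability at least $1-2/L^2$.

On the latter event, the standardized penalty of the draw differs from $\ell_\lambda$ by $O(L^2\sqrt{d/n})=o(1)$. So, with probability tending to one, the implications of Theorem 1 hold for the draw, with threshold $t=t(\ell_\lambda)$, outside a set of posterior probability $O(L^{-2})$.

*Step 2: locating $W_k$.* Put $V_k=X_k^\top(X_k\beta_k^0+\varepsilon)/\sqrt n$, so that $\|V_k\|^2=d+U_k$. For the draw (2.1),
$$W_k=\frac{\|V_k+\sigma^*X_k^\top Z/\sqrt n\|}{\sqrt{1+\sigma^{*2}}}.$$
W.h.p. all blocks satisfy $\|X_k\|\le2\sqrt n$ and $|\operatorname{tr}(X_k^\top X_k)/n-d|\le1$.

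Given the data and $\sigma^*$, the variable $W_k$ is a 2-Lipschitz function of $Z$. Its variance is therefore at most $4$. Writing $w_k=(E_ZW_k^2)^{1/2}$, we get $E_Z(W_k-w_k)^2\le8$. Hence $|W_k-w_k|\le L^{1/4}$ except with conditional probability $8L^{-1/2}$.

Computing the second moment shows that, when $|\rho\upsilon^*-1|\le L/\sqrt n$,
$$w_k=\bar W_k\{1+O(L/\sqrt n)\}+O(1),\qquad\bar W_k^2=d+\frac{U_k}{1+\rho}.$$

Finally, $T_\lambda=t^2-d\ge c\sqrt L\,t$. The two hypotheses of the theorem thus imply $\bar W_k\ge t+cL^{3/8}$ and $\bar W_k\le t-cL^{3/8}$, respectively. Since $tL/\sqrt n\to0$, these gaps exceed all the errors above. For each $k$, the exceptional posterior probability is $O(L^{-1/2})\le\delta_n$. ∎

### Proof of Corollary 1

For $k\notin S_0$, the variables $Q_k=\|X_k^\top\varepsilon\|^2/\|\varepsilon\|^2$ are independent $\chi_d^2$. Since $d\le n^{(1-\epsilon)/2}$, w.h.p.
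$$\max_{k\notin S_0}|U_k-(Q_k-d)|=o(1).\tag{A.2}$$
Apply Lemma 1(3) to all integers $q$ in its range and use monotonicity. Uniformly in $x\ge(1-o(1))T_0$, w.h.p.,
$$1+\#\{k\notin S_0:Q_k-d>x\}=n^{o(1)}\max\{1,Ke^{-I(x)}\}.\tag{A.3}$$
By Lemma 1(1), replacing $x$ by $(1+o(1))x$ changes the right side by a factor $n^{o(1)}$. Since $T_\lambda\ge T_0$, Theorem 2 gives the assertion about $\hat S_\lambda$.

For a fixed precision, (A.2) and (A.3) also hold with $\eta$ in place of $\varepsilon$ and $W_k^2-d$ in place of $U_k$. Add their failure event to $B_\upsilon$ in the preceding proof. The assertion about $S_\lambda^*$ follows, because $(t\pm CL^{1/4})^2-d=(1+o(1))T_\lambda$. ∎

### Proof of Theorem 3

*Assertion 4.* For small $\lambda$, with probability tending to one, $\ell_\lambda\le(1-\delta/2)\sqrt{d+T_0}$. In particular $\ell_\lambda^2-d\le T_0$.

If $d\le L^2$, then $q_{\ell_\lambda}\ge n/(L\sqrt d)$. If $d>L^2$, then $T_0=o(d)$, so $q_{\ell_\lambda}\ge\delta n/(3\sqrt d)$. In both cases $T_\lambda=(1+o(1))T_0$. Corollary 1 gives the number of false groups in a draw.

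*Assertions 1 and 2.* Let $\Psi(x)=I(2x)-I(x)$. The definitions give
$$I(2T_0)-\log K=\Psi(T_0)-\Psi(x_c),\qquad\log(K/K_c)=I(T_0)-I(x_c).$$
Convexity of $I$ gives $\Psi'\ge I'$. Thus $I(2T_0)-\log K$ has the sign of $\log(K/K_c)$ and at least its magnitude. Also $K_c\ge n/\sqrt d\ge n^{3/4}$.

If $K\le K_c^{1-\delta}$, then $Ke^{-I(2T_0)}\ge n^{3\delta/4}$. Assertion 2 follows from Corollary 1 and assertion 4.

If $K\ge K_c^{1+\delta}$, then $I(2T_0)\ge\log K+3\delta L/4$. By Lemma 1(1), there is a fixed $a<2$ with $I(aT_0)\ge\log K+\delta L/2$. A union bound gives $\max_{k\notin S_0}(Q_k-d)\le aT_0$ with probability tending to one. Now (A.2), Theorem 2 and $T_\lambda\ge T_0$ prove assertion 1.

*Assertion 3.* Write $V_k=\mu_k+\xi_k$, with $\mu_k=X_k^\top X_k\beta_k^0/\sqrt n$ and $\xi_k=X_k^\top\varepsilon/\sqrt n$. Uniformly in $k$, w.h.p., $\|\mu_k\|^2=(1+o(1))n\|\beta_k^0\|^2$.

Given $X$, the inner product $\langle\mu_k,\xi_k\rangle$ is centered normal with variance at most $4\|\mu_k\|^2$. As in (A.2), $\|\xi_k\|^2$ is a $\chi_d^2$ variable up to $o(1)$. Let $x=\log(s_0+1)+\log L$. With probability tending to one, for all $k\in S_0$,
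$$\big|U_k-\|\mu_k\|^2\big|\le C\big(\|\mu_k\|\sqrt x+\sqrt{dx}+x\big).$$

Recall that $T_\lambda\ge c(\sqrt{dL}+L)$. The right side is therefore at most $\|\mu_k\|^2/2+CT_\lambda$ in general. It is $o(\|\mu_k\|^2+T_\lambda)$ when $s_0\le n^{o(1)}$. Theorem 2 gives the claims.

*Formula (3.1).* Since $I\le\Psi\le3I$, we have $I(x_c)\asymp L$, and hence $x_c\asymp\sqrt{dL}+L$. Moreover,
$$\log K_c=\frac{I(2x_c)}{I(2x_c)-I(x_c)}\log\frac n{\sqrt d}.$$
If $d/L\to0$, then $x_c/d\to\infty$ and $I(2x_c)/I(x_c)\to2$. If $d/L\to\infty$, then $x_c/d\to0$ and the ratio tends to $4$.

If $d/L\to\kappa$, divide the equation for $x_c$ by $d/2$ to see that $x_c/d\to z$. Then use $\log K_c=\log(n/\sqrt d)+I(x_c)$. ∎

### Proof of Corollary 2

We have $1\le x_K/T_0\le C$, so Assumption 3.3 holds after decreasing $\epsilon$. With probability tending to one, $(1+\rho)T_\lambda\ge(1+\delta/2)x_K$ for all $\lambda$. By Lemma 1(1),
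$$P\Big(\max_{k\notin S_0}(Q_k-d)>(1+\delta/3)x_K\Big)\le K^{-\delta/3}.$$
Apply (A.2) and Theorem 2. ∎

## Supplement B: Proofs of the Lemmas

### Proof of Lemma 1

The tail bound is Chernoff's. The derivative $I'(x)=x/\{2(d+x)\}$ is increasing and concave, and vanishes at zero. This gives the bounds on $I(ax)$.

For $r\ge\sqrt d$, let $J(r)=I(r^2-d)$. Then $J'(r)=r-d/r$ lies between $r-\sqrt d$ and $2(r-\sqrt d)$. Hence
$$(r-\sqrt d)^2/2\le J(r)\le(r-\sqrt d)^2,$$
which gives the order of $I^{-1}$. Since $\log(K/q)\asymp L$, these bounds on $J$ and $J'$ also give both estimates in part 2. The function $\ell\mapsto\log q_\ell$ is 1-Lipschitz, so $t(\cdot)$ is 1-Lipschitz for large $n$.

By Stirling's formula, the density of $\chi_d$ at $r$ is at least $c(\sqrt d/r)e^{-J(r)}$. Integrating over $[\tau(q),\tau(q)+L^{-1/2}]$ gives the lower bound in
$$cq/(LK)\le P(\chi_d>\tau(q))\le q/K.$$
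Part 3 follows from binomial Chernoff bounds. ∎

### Two geometric lemmas

We use Gordon's inequality in the following form (Gordon, 1988; Thrampoulidis, Oymak and Hassibi, 2015). Let $G,g,h$ have independent standard normal entries, and let $\psi$ be continuous on a product of compact sets $\mathcal A\times\mathcal B$. For every real $x$,
$$P\Big(\min_{a\in\mathcal A}\max_{b\in\mathcal B}\{a^\top Gb+\psi(a,b)\}<x\Big)\le2P\Big(\min_{a\in\mathcal A}\max_{b\in\mathcal B}\{\|b\|g^\top a+\|a\|h^\top b+\psi(a,b)\}\le x\Big).\tag{B.1}$$

From now on we work in the setting of Lemma 2 and write $X$ for $X'$. Let $\mathcal B=\{b:\sum_k\|b_k\|\le1\}$, in the dimension required, so that $\max_{b\in\mathcal B}b^\top z=\max_k\|z_k\|$.

**Lemma 3 (A floor for the threshold).** Let $q\in[\sqrt n,3Ln/\sqrt d]$ be an integer. W.h.p., every unit vector $v$ satisfies
$$\max_k\|X_k^\top v\|\ge\tau(q)-1-2\|v-e\|\sqrt{n/q}.$$

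*Proof.* Fix an angle $\phi\in[0,\pi]$. Consider $v=e\cos\phi+w$ with $w\perp e$ and $\|w\|=\sin\phi$. Then $X^\top v=\gamma\cos\phi+G^\top w$, where $\gamma=X^\top e$ is independent of the restriction $G$ of $X$ to $e^\perp$.

Apply (B.1), given $\gamma$, to $\min_w\max_{b\in\mathcal B}b^\top X^\top v$. The comparison variable is at least
$$\max_{b\in\mathcal B}\{b^\top\zeta-\|g\|\|b\|\sin\phi\},\qquad\zeta=\gamma\cos\phi+h\sin\phi.$$
Unconditionally, $\zeta$ is standard normal. By Lemma 1(3), w.h.p. at least $q$ of its blocks have norm above $\tau(L^2q)=\tau(q)-o(1)$.

Take $b_k=\zeta_k/(q\|\zeta_k\|)$ on $q$ such blocks, and zero elsewhere. As $\|b\|=q^{-1/2}$ and $\|g\|\le2\sqrt n$ w.h.p., the comparison variable exceeds $\tau(q)-1/2-2\sqrt{n/q}\sin\phi$.

Take a union bound over a grid of angles with mesh $1/n$. Since $\max_k\|X_k\|\le2\sqrt n$ w.h.p., passing to all angles costs $o(1)$. Finally, $\sin\phi\le\|v-e\|$. ∎

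**Lemma 4 (Dual certificate).** Let $1\le D\le2\sqrt d$, $q=nD/d$ and $\omega^2=D/(dL^3)$. Let $S$ be the group support of $\beta$. W.h.p., for every $r\in[\tau(q)+1,L\sqrt d]$ there is $w\perp e$ with $\|w\|^2\le2\omega^2$ such that
$$X_k^\top(e+w)=r\beta_k/\|\beta_k\|\quad(k\in S),\qquad\|X_k^\top(e+w)\|\le r\quad(k\notin S).$$

*Proof.* The conditions are convex in $(w,r)$, so it suffices to treat the two endpoint values of $r$.

Let $w_1$ be the shortest vector in $e^\perp$ satisfying the equalities. The restriction of $X_S$ to $e^\perp$ has smallest singular value at least $\sqrt n/2$ w.h.p. Thus, by Assumption 3.2,
$$\|w_1\|^2\le CL^2s_0d/n\le\omega^2.$$

We add a vector $w_2$ from the orthogonal complement $\mathcal V$ of $e$ and the columns of $X_S$. This preserves the equalities. We have $\dim\mathcal V\ge n/2$ and $e+w_1\perp\mathcal V$. Given $X_S$, the vector $\gamma=X_{S^c}^\top(e+w_1)$ is therefore independent of the restriction $G$ of $X_{S^c}$ to $\mathcal V$.

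By the minimax theorem,
$$F:=\min_{\|w_2\|\le\omega}\max_{b\in\mathcal B}b^\top(\gamma+G^\top w_2)=-\min_{b\in\mathcal B}\max_{\|w_2\|=\omega}\{w_2^\top Gb-b^\top\gamma\}.$$
We need $F\le r$. Inequality (B.1) gives
$$P(F>r)\le2P\Big(\max_{b\in\mathcal B}\{b^\top\zeta-\omega\|g\|\|b\|\}\ge r\Big),\qquad\zeta=\gamma-\omega h.\tag{B.2}$$
Given $X_S$, the entries of $\zeta$ are independent centered normals with variance $\varsigma^2=1+\|w_1\|^2+\omega^2\le1+2\omega^2$.

Put $r'=\varsigma\,\tau(q/L^5)$. Since $\omega^2L\sqrt d\le2/L^2$, we have $r'=\tau(q)+o(1)<r$. W.h.p. at most $2q/L^5$ of the norms $\|\zeta_k\|$ exceed $r'$, each by at most $C\sqrt L$. Therefore, w.h.p.,
$$\sum_k(\|\zeta_k\|-r')_+^2\le Cq/L^4=Cn\omega^2/L\le\omega^2\|g\|^2 .$$
By Cauchy–Schwarz, $b^\top\zeta\le r'+\omega\|g\|\|b\|$ on $\mathcal B$. So (B.2) shows that $F\le r$ w.h.p. Take $w=w_1+w_2$. ∎

### Proof of Lemma 2

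Work on the event that Lemmas 3 and 4 hold for all admissible integers $q$ and $D$, respectively. Fix $\ell$ and set
$$D=\lceil\max\{1,\sqrt d-\ell\}\rceil,\qquad q=nD/d,\qquad r_0=\max\{\ell,\tau(q)+1\}.$$
Then $|r_0-t(\ell)|\le2$ and $\sqrt d\le r_0\le L\sqrt d$. Consequently $\omega^2\le D/(Lr_0^2)$.

*Step 1: a scalar inequality.* Let $u_0=(e+w)/r_0$, with $w$ from Lemma 4 at $r=r_0$. Write $u=u_\ell$, and let $b$ be a minimizer. The vectors $X^\top u$ and $X^\top u_0$ are subgradients of the group norm at $b$ and $\beta$, respectively. Also $X(b-\beta)=\|\eta\|(e-\ell u)$. Monotonicity of subgradients gives
$$\langle u-u_0,e-\ell u\rangle\ge0.$$

The function $Q(u)=\langle e,u\rangle-\ell\|u\|^2/2$ is concave with gradient $e-\ell u$, so $Q(u)\ge Q(u_0)$. Put $f(x)=1/x-\ell/(2x^2)$, for which $f'(x)=-(x-\ell)/x^3$. Since $w\perp e$ and $\ell\le r_0$,
$$Q(u_0)\ge f(r_0)-\omega^2/r_0>0.$$
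Thus $u\ne0$. Writing $u=v/r$ with $\|v\|=1$, we obtain
$$\frac{\|v-e\|^2}{2r}\le f(r)-f(r_0)+\frac{\omega^2}{r_0}.\tag{B.3}$$

*Step 2: upper bound on $r$.* If $r\ge r_0+1$, then
$$f(r_0)-f(r)\ge\frac{r_0-\ell+1/2}{8r_0^3}\ge\frac D{16r_0^3}>\frac{\omega^2}{r_0}.$$
This contradicts (B.3), so $r<r_0+1$.

Let $\Delta=(r_0-r)_+$. For $x\le r_0$ we have $(x-\ell)/x\le(r_0-\ell)/r_0$, while $f$ decreases beyond $r_0$. Integrating $f'$ in (B.3) therefore yields
$$\|v-e\|^2\le\frac{2(r_0-\ell)\Delta}{r_0^2}+4\omega^2.\tag{B.4}$$

*Step 3: lower bound on $r$.* If $r_0=\ell$, then $D=1$ and $f(\ell)-f(r)=(r-\ell)^2/(2\ell r^2)$. So (B.3) gives $(r-\ell)^2\le2r^2\omega^2=o(1)$.

Otherwise $r_0=\tau(q)+1$ and $r_0-\ell\le C\sqrt L\,D$. By (B.4),
$$\|v-e\|^2\le C\sqrt L(\Delta+1)D/d.$$
The optimality conditions give $r\ge\max_k\|X_k^\top v\|$. Applying Lemma 3 with $\lceil Lq\rceil$ in place of $q$ gives
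$$\Delta\le3+CL^{-1/4}\sqrt{\Delta+1}.$$

In both cases $\Delta\le4$. Hence $|r-t(\ell)|\le6$. Since $\omega^2r_0\le2/L^2$, (B.4) also gives $\|v-e\|^2\le C/t(\ell)$.

*Step 4: the net.* Let $\ell<\ell'$, with corresponding vectors $u$ and $u'$. Monotonicity of subgradients gives $\langle u-u',\ell'u'-\ell u\rangle\ge0$. Equivalently,
$$(\ell'-\ell)\langle u-u',u'\rangle\ge\ell\|u-u'\|^2.$$
Thus $\langle u-u',u'\rangle\ge0$, and so $\|u-u'\|^2\le\|u\|^2-\|u'\|^2$.

All these norms lie in $[1/n,1]$. Divide $[0,1]$ into $n^6$ equal intervals. For each interval that contains some $\|u_\ell\|^2$, choose one such $u_\ell$. Every point of the path is within $n^{-3}$ of a chosen point, so its direction is within $2n^{-2}$ of a chosen direction. ∎
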